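# HOW LONG A RECORD DOES PROJECTION PURSUIT NEED?

Claude

*Autonomous unpublished manuscript*

## The $d\log d$ threshold for filters of an i.i.d. source with finite variance

Blind deconvolution by projection pursuit treats the $n$ overlapping segments of length $d$ of a time series as a point cloud, and searches for its least normal projection. The segments are dependent, and the classical bounds exclude spurious projections only when $n\gg d^2$. We show that the correct order is $d\log d$. For any fixed nondegenerate i.i.d. source with finite variance, and $n\ge d\to\infty$, the Kolmogorov distance in the worst projection tends to 0 iff $n/(d\log d)\to\infty$. For bounded sources, sufficiency extends to any set of $d$ sites in a finite abelian group. Suppose the source is nonnormal and is blurred by a summable filter whose transfer function has no zeros. Then the least normal filter, in the Wasserstein sense, undoes the blur if $n/(d\log d)\to\infty$, and produces a spurious burst if $n/(d\log d)\to0$.

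## I. Generalities.

**1. Introduction.** A search through all projections of a point cloud can find structure that belongs to the sample alone. Huber (1985, Section 21) measured this danger by the Kolmogorov distance between the empirical and the true distribution in the worst projection. For $n$ independent points in $\mathbb R^d$, the Vapnik–Červonenkis (VC) theory makes it small once $n/d$ is large. For independent normal points much is now known even when $n/d$ is bounded; see Bickel, Kur and Nadler (2018) and Huang, Sellke and Sun (2026).

One of the main applications in Huber's survey falls outside this theory. In his Section 18, following Wiggins (1978) and Donoho (1981), one observes a blurred version $y=f*x$ of an i.i.d. source $x$, with $f$ unknown. The points are the segments of length $d$ of the record. A projection is then a filter $q$, and the least normal output $q*y$ is the estimate of the source.

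Neighboring points now share all but one of their entries. The whole $n\times d$ data matrix contains only $n+d-1$ numbers. The usual remedy is blocking (see Yu, 1994). For an i.i.d. series one splits the segments into $d$ subsamples of about $n/d$ independent points, and obtains an error of order $(d^2/n)^{1/2}$. This gives no credit at all for the overlapping segments.

We shall show that the overlap costs a factor $\log d$ instead of a factor $d$, and that this factor must be paid by every source with finite variance.

The closest earlier results are of two kinds. For quadratic statistics, near-linear sample sizes are known from work on Toeplitz and circulant matrices (Meckes, 1–2007; Xiao and Wu, 2012; Krahmer, Mendelson and Rauhut, 2014). But variances say nothing about nonnormality. For nonlinear statistics, Cherapanamjeri and Nelson (2022) proved a uniform law for Lipschitz functions of Hadamard transforms with normal weights, which amounts to filtering normal noise on a dyadic group. It uses a polylogarithmic number of independent blocks. Dirksen and Mendelson (2023) treat one-bit measurements by subgaussian circulant matrices, and Sun and Donoho (2021) treat a convex deconvolution criterion for sparse sources. I know of no earlier result that locates the threshold for the Kolmogorov distance, even for a normal source.

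**2. Some notation, and the results.** The $x_t$ are independent with a fixed law $\mu$, standardized to mean 0 and variance 1. We write $(q*x)_t=\sum_s q_sx_{t-s}$. A filter has *length* $d$ if it vanishes outside $\{0,\dots,d-1\}$. Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and ave denotes an average over $t$.

Let $F_q$ be the distribution function of $(q*x)_0$, and let $F_{q,n}$ be the empirical distribution function of $(q*x)_1,\dots,(q*x)_n$. Put
$$K_{n,d}=\sup_q\sup_u|F_{q,n}(u)-F_q(u)|,$$
where $q$ ranges over all filters of length $d$.

**THEOREM 2.1.** (a) *If $n/(d\log d)\to\infty$, then $EK_{n,d}\to0$.*

(b) *There are an absolute constant $c>0$ and a number $d_0(\mu)$ such that, for $n\ge d\ge d_0$,*
$$EK_{n,d}\ge c\min\{1,(d\log d/n)^{1/2}\}.$$

No density and no moment beyond the second is assumed. The speed of convergence in (a) may depend on $\mu$.

For bounded sources the lags need not be consecutive, and the index need not be time. The next theorem covers, for example, filters of any shape on a periodic picture.

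**THEOREM 2.2.** *Let $\mu$ have bounded support. Index the source by a finite abelian group $G$ of order $N$, and form empirical distributions over all $t\in G$. Let $\Gamma\subset G$ be any set of $d$ sites. If $N/(d\log d)\to\infty$, the expected Kolmogorov distance for the worst filter supported by $\Gamma$ tends to 0, uniformly in $G$ and $\Gamma$.*

We return to time series and general $\mu$. Let $y=f*x$ with $f$ fixed and $\sum|f_s|<\infty$. Let $W_2$ be the quadratic Wasserstein distance.

**THEOREM 2.3.** *Fix $k$, and let $n/(d\log d)\to\infty$. Consider the $W_2$-distance between the empirical law and the true law of $((q_1*y)_t,\dots,(q_k*y)_t)$. Its supremum over filters $q_1,\dots,q_k$ of length $d$ and norm at most 1 tends to 0 in probability.*

As the projection index for deconvolution we take
$$Q(F)=W_2^2\big(\text{standardized }F,\ N(0,1)\big).$$
This is a relative of the Shapiro–Wilk statistic (del Barrio et al., 1999). It equals $2-2\varrho$, where $\varrho>0$ is the correlation between the quantile function of $F$ and the normal quantile function. It is affine invariant, and its value for a sum of independent variables is at most the larger of their two values (Tanaka, 1973). So it meets Huber's requirement (5.1).

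Let $q^\circ$ maximize $Q$ of the empirical law of $q*y$, to within $1/n$, among filters of length $d$ with nonconstant output.

**THEOREM 2.4.** *Assume that $\mu$ is not normal and that the transfer function of $f$ has no zeros. Let $n\ge d\to\infty$.*

(a) *If $n/(d\log d)\to\infty$, the combined filter $c=q^\circ*f/\|q^\circ*f\|$ satisfies $\max_s|c_s|\to1$ in probability. Thus $q^\circ$ asymptotically inverts $f$, up to scale and shift.*

(b) *If $n/(d\log d)\to0$, the attained index tends to 2, and the standardized empirical law of $q^\circ*y$ tends weakly to the point mass at 0, both in probability.*

Part (b) concerns the unrestricted search. It is not a lower bound for other methods of deconvolution.

**3. Why a logarithm?** The following remarks are only a guide to the proofs.

A filter of length $d$ can isolate a frequency band of width $1/d$. Its output then contains about $n/d$ independent values, and looks wrong with probability about $e^{-cn/d}$. There are $d$ bands to try, so one of them will look wrong unless $n/d\gg\log d$.

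The difficulty lies in the converse. A net of filters has about $e^d$ members, so a union bound leads back to $d^2$. Filters with sharp resonances are few, and flat filters behave well, but a general filter mixes about $\log d$ levels of gain. Adding up the errors of these levels would lose the sharp order.

We proceed differently. Let $q$ be chosen after seeing the data. We disclose $q$ in stages, tallest spectral peaks first, and after each stage we disclose the data at the frequencies just found. Little information has been spent when a tall peak appears, so the data there can be coupled closely to fresh normal noise. The coupling errors occupy disjoint frequencies, and therefore add in squares. The coupled output is a martingale, whose distribution we can compute.

Measuring selection bias by information at successive scales is an idea of Asadi, Abbe and Verdú (2018). Here it is combined with transportation in the frequency domain.

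## II. Bounded sources.

**4. Properties of relative entropy.** In this part $|x_t|\le M$. We write $D(\nu\|\pi)$ for relative entropy and $H$ for the entropy of a discrete variable. Besides the chain rule and the inequality
$$E_\nu\Phi\le D(\nu\|\pi)+\log E_\pi e^{\Phi},\tag{4.1}$$
we use four known facts.

1. If $Y$ has a positive continuous density on $\mathbb R^r$, the triangular quantile transformation yields a function $\xi$ of $Y$ with law $\gamma=N(0,\rho^2I)$ and $E\|Y-\xi\|^2\le2\rho^2D(\mathrm{law}\,Y\|\gamma)$ (Talagrand, 1996).
2. Any law $\nu$ on $\mathbb R^N$ can be coupled with $\mu^N$ so that the expected number of differing coordinates is at most $(ND(\nu\|\mu^N)/2)^{1/2}$ (Marton, 1986).
3. If $F$ is convex and 1-Lipschitz, then $\mu^N(F>EF+u)\le e^{-u^2/8M^2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).
4. If unit vectors $e_t$ satisfy $\theta\sum_te_te_t^T=I$, and $F_t\ge0$, then $\int\prod_tF_t(e_t^T\xi)^\theta d\xi\le\prod_t(\int F_t)^\theta$. This is the Brascamp–Lieb inequality in the form of Ball (1989).

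By the third fact, $E\exp\{(F-EF)_+^2/16M^2\}\le2$. Hence (4.1) gives, for nonnegative convex 1-Lipschitz $F$,
$$E_\nu F^2\le2E_{\mu^N}F^2+32M^2\{D(\nu\|\mu^N)+1\}.\tag{4.2}$$
We shall usually take for $\nu$ the law of $x$ given the value of a discrete function $C$ of $x$. The average of $D(\nu\|\mu^N)$ is then $H(C)$.

The next lemma says that a thin slice of the spectrum is nearly normal, and stays so under conditioning.

**LEMMA 4.1.** *Let $\sigma,\beta\in(0,1]$ and $\rho^2=1+\sigma^2$. There is a $\theta_0=\theta_0(\mu,\sigma,\beta)>0$ with the following property. Let $\Pi$ be an orthogonal projection in $\mathbb R^N$ of rank $r$, with all diagonal entries equal to $\theta=r/N\le\theta_0$. Let $x$ have law $\nu$, and let $g$ be an independent standard normal vector. Then*
$$D\big(\mathrm{law}\ \Pi(x+\sigma g)\,\big\|\,N(0,\rho^2\Pi)\big)\le4\beta r+C_M\{D(\nu\|\mu^N)+1\},$$
*where $C_M$ depends only on $M$.*

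PROOF. Assume $r\ge1$. Write $\Pi=U^TU$, where $U$ has $r$ orthonormal rows. Its columns $u_t$ have squared length $\theta$. Let $h$ be the density of $Y=U(x+\sigma g)$ when $x$ has law $\mu^N$, and let $\gamma$ be the density of $N(0,\rho^2I_r)$. We first bound $h/\gamma$ pointwise, by a tilted version of Ball's argument for sections of the cube.

Put $\Lambda(v)=\log Ee^{vx_0}$, and let $\chi_v$ be the characteristic function of the law $e^{vx-\Lambda(v)}\mu(dx)$. Fix $z\in\mathbb R^r$, and put $\lambda=z/\rho^2$, $v=U^T\lambda$. Fourier inversion of the density tilted by $\lambda$ gives
$$h(z)\le e^{-\lambda^Tz+\sum\Lambda(v_t)+\sigma^2\|\lambda\|^2/2}\,(2\pi)^{-r}\int\prod_t|\chi_{v_t}(u_t^T\xi)|\,e^{-\sigma^2\|\xi\|^2/2}d\xi .$$
Apply the fourth fact with $e_t=u_t/\sqrt\theta$. Since $\|v\|=\|\lambda\|$, we obtain
$$\log\frac{h(z)}{\gamma(z)}\le\sum_t\{\Lambda(v_t)-v_t^2/2+\theta\,b(v_t,\theta)\},\tag{4.3}$$
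where, for real $v$,
$$b(v,\theta)=\log\Big[\frac{\rho}{\sqrt{2\pi}}\int|\chi_v(\sqrt\theta s)|^{1/\theta}e^{-\sigma^2s^2/2}ds\Big].$$
Always $b\le\log(\rho/\sigma)$. As $(v,\theta)\to0$, we have $|\chi_v(\sqrt\theta s)|^{1/\theta}\to e^{-s^2/2}$, so $b\to0$ by dominated convergence.

Choose $\tau$ and $\theta_0$ so that $b\le\beta$ and $\Lambda(v)-v^2/2\le\beta v^2$ for $|v|\le\tau$, $\theta\le\theta_0$. Require also $\theta_0\log(\rho/\sigma)\le\tau^2/2$. Hoeffding's bound $\Lambda(v)\le M^2v^2/2$ then shows that a summand of (4.3) with $|v_t|>\tau$ is at most $M^2v_t^2/2$. Thus
$$\log(h/\gamma)\le\beta r+\beta\|v\|^2+2M^2\sum_t(|v_t|-\tau/2)_+^2.\tag{4.4}$$

At $z=Y$ we have $v=\Pi(x+\sigma g)/\rho^2$. Under $\mu^N$, $E\|v\|^2\le r$ and $Ev_t^4\le CM^4\theta^2$. The last sum in (4.4) therefore has expectation at most $4CM^4\theta r/\tau^2$. This is at most $\beta r/4M^2$ if $\theta_0$ is small.

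That sum is the squared distance from $v$ to a cube. For fixed $g$, this distance and $\|v\|$ are both convex and 1-Lipschitz in $x$. So (4.2) gives
$$E_\nu\log(h/\gamma)(Y)\le4\beta r+C_M\{D(\nu\|\mu^N)+1\}.$$
It remains to add the relative entropy of the law of $Y$ with respect to $h$, which is at most $D(\nu\|\mu^N)$. □

**5. Projection pursuit applied to the filter.** We work in the setting of Theorem 2.2. For a character $\omega$ of $G$, put $\hat q(\omega)=\sum_sq_s\overline{\omega(s)}$. Then $\sum_\omega|\hat q|^2=N\|q\|^2$, and convolution with $q$ has operator norm $\max|\hat q|$.

Call a set $S$ of characters symmetric if it is closed under conjugation. The projection $\Pi_S$ onto these frequencies is then real, with rank $|S|$ and constant diagonal $|S|/N$.

Fix $R\ge1$ and $0<\varepsilon\le1/2$. Let $q=q(x)$ take finitely many values, each supported by $\Gamma$ and of norm at most $R$. Put $w_j=2^{-j}R\sqrt d/\varepsilon$.

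**LEMMA 5.1.** *There are discrete codes $C_j$, disjoint symmetric sets $S_j$ and real filters $p_j$ $(j\ge1)$, all functions of $q$, with the following properties. Here $T_j=S_1\cup\dots\cup S_j$ and $T_0=\emptyset$.*

(i) *$C_j$ determines $C_l,S_l,p_l$ for $l\le j$.*

(ii) *$\hat p_j$ vanishes off $S_j$. On $S_j$,*
$$w_j/2\le|\hat q|\le3w_j,\qquad|\hat p_j|\le4w_j,\qquad|\hat q-\hat p_j|\le2\varepsilon|\hat q|.$$
*Off $T_j$, $|\hat q|\le2w_j$, for $j\ge0$.*

(iii) *With an absolute constant $C$,*
$$\sum_jw_j^2|T_j|\le6R^2N,\qquad\sum_jw_j^2\{H(C_j)+1\}\le C\varepsilon^{-2}R^2d\log N.$$

PROOF. We use a quantized form of matching pursuit (Mallat and Zhang, 1993). The dictionary consists of the $4N$ filters
$$v_s=\mathrm{Re}(\zeta\overline{\omega(s)})1_\Gamma(s),\qquad\zeta\in\{\pm1,\pm i\}.$$
Each has $\|v\|^2\le d$.

Put $h_j=\varepsilon w_j$ and start with the residual $r=q$, so that $\max|\hat r|\le h_0$. In stage $j\ge1$, as long as $\max|\hat r|>h_j$, take the first $v$ with $r^Tv\ge h_j/2$, and replace $r$ by $r-(h_j/2d)v$. Each step lowers $\|r\|^2$ by at least $h_j^2/4d$. If stage $j$ has $k_j$ steps, then
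$$\sum_jk_jh_j^2\le4dR^2.\tag{5.1}$$

Let $C_j$ list the choices in the first $j$ stages, with an extra symbol closing each stage. This is a prefix code, so
$$H(C_j)\le\log(4N+1)\sum_{l\le j}(Ek_l+1).$$
Together with (5.1) and $\sum_{j\ge l}h_j^2=4h_l^2/3$, this proves the second inequality in (iii).

Let $q^{(j)}=q-r$ at the end of stage $j$, and $q^{(0)}=0$. This filter is determined by $C_j$, and $|\hat q-\hat q^{(j)}|\le h_j$. Let $S_j$ consist of the characters outside $T_{j-1}$ with $|\hat q^{(j)}|\ge w_j$, and put $\hat p_j=\hat q^{(j)}1_{S_j}$.

Then $|\hat q|\ge w_j/2$ on $S_j$, and $|\hat q|\le3w_j/2$ off $T_j$. This gives (ii). Finally $\sum w_j^2|S_j|\le4R^2N$ by Parseval's identity, and summing a geometric series gives the rest of (iii). □

**6. The characteristic function in the worst projection.** Put $\chi(q)=E\exp\{i(q*x)_0\}$ for nonrandom $q$. If $q$ is random, $\chi(q)$ means this function evaluated at $q$. Note that $N/(d\log d)\to\infty$ implies $d\log N/N\to0$.

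**PROPOSITION 6.1.** *Under the assumptions of Theorem 2.2, for every $R$,*
$$E\sup_{\|q\|\le R}\big|\mathrm{ave}\,e^{i(q*x)_t}-\chi(q)\big|\to0,\tag{6.1}$$
*where $q$ is supported by $\Gamma$.*

PROOF. Take $R\ge1$. At a cost of $O(N^{-1/2})$, restrict $q$ to a $1/N$-net that contains 0 and has logarithmic cardinality $O(d\log N)$. It suffices to show that
$$E\big[\mathrm{ave}\,e^{i(q*x)_t}-\chi(q)\big]=O(\varepsilon)+o(1)\tag{6.2}$$
for every rule $q=q(x)$ with values in the net. Indeed, we may apply this to the four rules that maximize the real part, the imaginary part, and their negatives.

Constants in $O(\cdot)$ depend only on $\mu$ and $R$. The terms $o(\cdot)$ refer to fixed $\varepsilon$, and are uniform in the rule.

*Step 1. Separating the peaks from the flat part.* Apply Lemma 5.1. Conditioning on $C_j$ and using (4.2), we get
$$E\|q*x\|^2\le\sum_j9w_j^2E\|\Pi_{S_j}x\|^2\le108R^2N+o(N).\tag{6.3}$$

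Let $\theta_0$ be as in Lemma 4.1, with $\sigma=\varepsilon$ and $\beta=\varepsilon^2$. Define $B_1=1<B_2<\cdots$ as follows. Given $B=B_l$, take $B'=B_{l+1}\ge8B$ so large that
$$\theta:=64R^2/B'^2\le\min(\theta_0,\ \varepsilon^6/B^4).\tag{6.4}$$
Let $q_{[l]}$ be the part of $q$ at frequencies where $B_l<|\hat q|\le B_{l+1}$. These parts have disjoint spectra. By (6.3), there is a nonrandom $l\le\lceil\varepsilon^{-2}\rceil$ with
$$E\|q_{[l]}\|^2+N^{-1}E\|q_{[l]}*x\|^2=O(\varepsilon^2)+o(1).$$
Fix this $l$, and with it $B,B',\theta$. Let $J\ge0$ be least with $2w_J\le B'$. On $T_J$ we have $|\hat q|>B'/8\ge B$, so $|T_J|\le\theta N$. Off $T_J$ we have $|\hat q|\le B'$.

Write
$$q=a+p+e,\qquad\hat a=\hat q\,1\{|\hat q|\le B\},\qquad p=p_1+\dots+p_J.$$
The filters $a$ and $p$ have disjoint spectra, and $\|a\|\le R$, $\|p\|\le2R$. Moreover $|\hat e|\le2\varepsilon|\hat q|+|\hat q_{[l]}|$. Hence
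$$E\|e\|^2+N^{-1}E\|e*x\|^2=O(\varepsilon^2)+o(1).\tag{6.5}$$

*Step 2. Coupling the peaks to normal noise.* Let $\tilde x=x+\varepsilon g$, where $g$ is standard normal and independent of $x$. Put $\rho^2=1+\varepsilon^2$ and $Y_j=\Pi_{S_j}\tilde x$. The σ-fields
$$\mathcal G_j=\sigma(C_j,Y_1,\dots,Y_{j-1})$$
increase with $j$.

Given $\mathcal G_j$, the vector $Y_j$ has a positive smooth density on the range of $\Pi_{S_j}$. Let $\kappa_j$ be its expected relative entropy with respect to $N(0,\rho^2\Pi_{S_j})$. By the chain rule, $\kappa_j$ is at most the corresponding quantity for the whole vector $\Pi_{T_j}\tilde x$, given $C_j$ alone. So Lemma 4.1 yields, for $j\le J$,
$$\kappa_j\le4\varepsilon^2E|T_j|+C_M\{H(C_j)+1\}.$$

Apply the first fact of Section 4 conditionally on $\mathcal G_j$. We obtain a $\mathcal G_{j+1}$-measurable vector $\xi_j$ with conditional law $N(0,\rho^2\Pi_{S_j})$, and $E\|Y_j-\xi_j\|^2\le4\kappa_j$. Put
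$$Z=\sum_{j\le J}p_j*\xi_j.$$
The vectors $p_j*(Y_j-\xi_j)$ are orthogonal. Thus Lemma 5.1(iii) gives
$$E\|p*\tilde x-Z\|^2\le64\sum_{j\le J}w_j^2\kappa_j=O(\varepsilon^2N)+o(N).$$
Since $p$ is independent of $g$, also $E\|p*(\tilde x-x)\|^2\le4\varepsilon^2R^2N$. With (6.5), this shows that
$$E\big|\mathrm{ave}\,e^{i(q*x)_t}-\mathrm{ave}\,e^{i(a*x)_t+iZ_t}\big|=O(\varepsilon)+o(1).\tag{6.6}$$

*Step 3. The distribution of $Z$.* Given $\mathcal G_j$, every coordinate of $p_j*\xi_j$ is $N(0,\rho^2\|p_j\|^2)$. Therefore
$$V_j=\mathrm{ave}\,\exp\Big\{\sum_{k\le j}\big[i(p_k*\xi_k)_t+\rho^2\|p_k\|^2/2\big]\Big\}$$
is a martingale with $V_0=1$. Given $\mathcal G_j$, the variable $V_j$ is a Lipschitz function of $\xi_j$, with constant $O(w_j/\sqrt N)$. The Gaussian Poincaré inequality gives $E|V_J-1|^2=O(\sum w_j^2/N)=o(1)$. Hence
$$E\big|\mathrm{ave}\,e^{iZ_t}-e^{-\rho^2\|p\|^2/2}\big|=o(1).\tag{6.7}$$

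*Step 4. The flat part.* Let $\mathcal F=\sigma(q,\Pi_{T_J}\tilde x)$. Both $a$ and $Z$ are $\mathcal F$-measurable. Let $\nu$ be the law of $x$ given $\mathcal F$.

The mean of $D(\nu\|\mu^N)$ is the mutual information between $x$ and $\mathcal F$. Given $q$, we bound the information in $\Pi_{T_J}\tilde x$ by comparing with the law of $\varepsilon\Pi_{T_J}g$. Using (4.2) and $H(q)=o(N)$, we get
$$ED(\nu\|\mu^N)\le H(q)+\frac{E\|\Pi_{T_J}x\|^2}{2\varepsilon^2}\le\frac{\theta N}{\varepsilon^2}+o(N).$$

For fixed $a$ and $Z$, the function $x\mapsto\mathrm{ave}\,e^{i(a*x)_t+iZ_t}$ has Lipschitz constant at most $B/\sqrt N$. Its mean under $\mu^N$ is $\chi(a)\,\mathrm{ave}\,e^{iZ_t}$. By Marton's coupling, its mean under $\nu$ differs from this by at most $2MB\{D(\nu\|\mu^N)/N\}^{1/4}$. By (6.4), the expected difference is $O(\varepsilon)+o(1)$. Together with (6.6) and (6.7), we have
$$E\,\mathrm{ave}\,e^{i(q*x)_t}=E\big[\chi(a)e^{-\|p\|^2/2}\big]+O(\varepsilon)+o(1).\tag{6.8}$$

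*Step 5. The population value.* Put $\psi(u)=e^{u^2/2}Ee^{iux_0}$. Then $|\psi(u)|\le e^{u^2/2}$, and $\psi'(u)=O(u^2)$ for $|u|\le3R$. Also $\max_s|p_s|\le\sqrt\theta\|p\|=O(\varepsilon)$, by Fourier inversion. Changing one factor at a time,
$$\prod_s\psi(a_s+p_s)-\prod_s\psi(a_s)=O\Big(\sum_s|p_s|(a_s^2+p_s^2)\Big)=O(\varepsilon).$$
In this display $a_s$ and $p_s$ denote the coefficients of $a$ and $p$. Since $a$ and $p$ are orthogonal, it follows that
$$\chi(a+p)=\chi(a)e^{-\|p\|^2/2}+O(\varepsilon).$$
Finally $|\chi(q)-\chi(a+p)|\le\|e\|$. So (6.5) and (6.8) give (6.2). □

## III. Sources with finite variance.

**7. Truncation.** We return to time series, and write $\|z\|_n=(\mathrm{ave}_{1\le t\le n}z_t^2)^{1/2}$. To discard the tails of the source, we must know that no filter can amplify them much.

**LEMMA 7.1.** *If the $x_t$ are i.i.d. with mean 0 and variance $\sigma^2$, then, over filters of length $d$,*
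$$E\sup_{\|q\|\le1}\|q*x\|_n^2\le C\sigma^2(1+d\log d/n),$$
*with an absolute constant $C$.*

PROOF. Cover the relevant part of the source by $m\le n/d+2$ disjoint blocks $x^b$ of length $d$. Each output value involves at most two blocks. Parseval's identity on the $2d$ frequencies $\omega=\pi l/d$ gives
$$n\|q*x\|_n^2\le2\sum_b\|q*x^b\|^2\le2\max_\omega\sum_b|\hat x^b(\omega)|^2.$$
At the cost of a factor 4 in the expectation, we may attach independent random signs to the $x_s$.

Write $|x_s|=\alpha(U_s)$, with $\alpha$ nonincreasing and the $U_s$ independent uniform variables. In one block, let $\kappa$ be the largest $k$ whose order statistic satisfies $U_{(k)}<k/8d$, or 0 if there is none. Set aside the entries belonging to $U_{(1)},\dots,U_{(\kappa)}$.

The remaining entries have sum of squares at most $\sum_k\alpha(k/8d)^2\le8d\sigma^2$. Given the $U_s$, their Fourier sum $A_b(\omega)$ is subgaussian, so $E\exp\{|A_b(\omega)|^2/Cd\sigma^2\}\le2$. Independence of the blocks gives
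$$E\max_\omega\sum_b|A_b(\omega)|^2\le Cd\sigma^2(m+\log2d).$$

The entries set aside in a block have squared Fourier sum at most $\kappa\sum x_s^2$. Replacing $U_s$ by 0 increases $\kappa$ to a variable $\kappa_s$ that is independent of $x_s$, and
$$P(\kappa_s=k)\le\binom{d-1}{k-1}(k/8d)^{k-1}\le8(e/8)^k.$$
Hence $E\,\kappa\sum x_s^2\le Cd\sigma^2$ for each block. □

**PROPOSITION 7.2.** *Let $n/(d\log d)\to\infty$. Then (6.1) holds for filters of length $d$ and averages over $1\le t\le n$. Moreover*
$$E\sup_{\|q\|\le1}\big|\|q*x\|_n-\|q\|\big|\to0.\tag{7.1}$$

PROOF. First let $\mu$ be bounded. Wrap the $N=n+d-1$ source values around a circle. This adds only $d-1=o(n)$ outputs, so (6.1) follows from Proposition 6.1.

By Lemma 7.1, the added outputs have expected maximal energy $O(d\log d)=o(n)$. So for (7.1) we may also work on the circle. Let $r_k$ be the circular sample autocovariances about 0. The mean square of the output is the average, over the same $2d$ frequencies as above, of
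$$|\hat q(\omega)|^2\sum_{|k|<d}r_ke^{ik\omega}.$$
The last sum is a quadratic form in $x$ with mean 1. Its operator norm and its squared Hilbert–Schmidt norm are at most $2d/N$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it differs from 1 by more than $u$ with probability at most $2\exp\{-c_M\min(u,u^2)N/d\}$. A union bound over $\omega$ gives (7.1).

For general $\mu$, write $x_t=x_t'+x_t''$, where $x_t'$ is a centered truncation of $x_t$. The variance of $x_t''$ can be made arbitrarily small. By Lemma 7.1, so can its effect on (6.1) and (7.1). □

For any summable filter $h$, stationarity, the triangle inequality and Lemma 7.1 also give
$$E\sup_{\|q\|\le1}\|h*q*x\|_n\le C\sum_s|h_s|\,(1+d\log d/n)^{1/2}.\tag{7.2}$$

PROOF OF THEOREM 2.3. By (7.2) we may assume that $f$ has finite support. Then the $q_j*f$ are, up to a fixed shift, filters of length $d+O(1)$ and bounded norm. Apply Proposition 7.2 to their linear combinations. Every subsequence has a further subsequence along which, almost surely, the errors in the joint characteristic functions and second moments tend to 0, uniformly in the filters.

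The true laws are uniformly square integrable, since the output from $x'$ has bounded fourth moment and that from $x''$ has small variance. They thus form a relatively compact set in $W_2$.

Now take any sequence of $k$-tuples of filters whose true laws converge in $W_2$. The empirical laws converge to the same limit, weakly and with second moments, hence in $W_2$. By compactness, the supremum tends to 0. □

**8. From characteristic functions to halfspaces.** If $\mu$ has atoms, very small coefficients can decide on which side of a threshold an output falls. We deal with them by the critical index device of Servedio (2007). Let $X=(X_1,\dots,X_d)$ have law $\mu^d$.

**LEMMA 8.1.** *For $0<\varepsilon<1$ there is a $k=k(\mu,\varepsilon)$ with the following property. From every $q\in\mathbb R^d$ one can remove at most $k$ coefficients so that the norm $s$ of the remaining ones satisfies*
$$P(u<q^TX\le u+\varepsilon s)\le\varepsilon\quad\text{for all }u.\tag{8.1}$$

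PROOF. Order the coefficients by decreasing modulus, padding with zeros. Let $s_j$ be the norm left after removing the first $j$.

By the Lindeberg theorem there is a $\tau\in(0,1)$ such that $b^TX$ is within Kolmogorov distance $\varepsilon/4$ of $N(0,1)$ whenever $\|b\|=1$ and $\max|b_j|\le\tau$. If $|q_{j+1}|\le\tau s_j$ for some $j\le k$, then (8.1) holds with $s=s_j$, by conditioning on the first $j$ variables.

Otherwise $s_{j+1}^2\le(1-\tau^2)s_j^2$ for all $j\le k$. For $k_0<k$ this gives
$$s_k\le\tau^{-1}(1-\tau^2)^{(k-k_0)/2}|q_{k_0+1}|.$$
There are $\lambda,\eta>0$ such that no interval of length $\lambda$ has $\mu$-mass above $1-\eta$. If $k-k_0$ is large, then $s_k\le\lambda|q_j|$ for all $j\le k_0$.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that if $k_0$ independent summands each put mass at most $1-\eta$ in every interval of a given length, then their sum puts mass at most $C(\eta k_0)^{-1/2}$ there. Choose first $k_0$, then $k$, and take $s=s_k$. □

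PROOF OF THEOREMS 2.1(a) AND 2.2. Let $P=\mu^d$, and let $P_n$ be the empirical law of the segments. In the group case these are the vectors $(x_{t-s})_{s\in\Gamma}$. In both settings (6.1) holds. It suffices to bound $P_n-P$ from above on closed halfspaces. Increasing unions then give open halfspaces, and complements give the lower bound.

Fix $\varepsilon$, take $k$ from Lemma 8.1, and choose an integer $m\ge k/\varepsilon$. Let $F^{-1}$ be the quantile function of $\mu$, extended by $\mp\infty$ to the left and right of $(0,1)$. Round a real number $z$ down to $z^-$ and up to $z^+$ on the grid $F^{-1}(l/m)$, $0\le l\le m$. If $z=F^{-1}(U)$, then
$$F^{-1}(U-1/m)\le z^-\le z\le z^+\le F^{-1}(U+1/m).\tag{8.2}$$

Given $q$, write $q^TX=\sum_{j\in I}q_jX_j+s\,b^TX$, where $I$ is the removed set, $b$ vanishes on $I$, and $\|b\|\le1$. Let $A(X)$ be the first sum, with each variable rounded in the direction that lowers it. Let $\phi$ equal 1 on $[-\infty,0]$, vanish on $[\varepsilon,\infty)$, and be linear in between. The function
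$$\Phi(X)=\phi\big((A(X)-u)/s+b^TX\big)$$
dominates the indicator of $\{q^TX\le u\}$. If $s=0$, use $\Phi=1\{A\le u\}$.

Shifting a uniform variable by $1/m$ changes its law by $1/m$ in total variation. So (8.1) and (8.2) give
$$P\Phi\le P(q^TX\le u+\varepsilon s)+k/m\le P(q^TX\le u)+2\varepsilon.$$
It remains to show that $E\sup_{q,u}|(P_n-P)\Phi|\to0$.

Each $\Phi$ is a sum of boundedly many products $\prod_{j\in I}1_{A_j}(X_j)\,\phi(b^TX-c)$, with $-\infty\le c\le\infty$. The $A_j$ belong to a fixed finite partition of the line. We approximate the two kinds of factors separately.

First, approximate each $1_{A_j}$ in $L^1(\mu)$ by a trigonometric polynomial with values in $[0,1]$. At any lag, the empirical error is at most twice the average error over all source values. Its supremum over lags thus has small expectation.

Second, on an interval $[-L,L]$, approximate the translates of $\phi$ uniformly by finitely many such polynomials. The complement is harmless, because
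$$P_n(|b^TX|>L)\le\frac L2\int_{-2/L}^{2/L}\{1-P_n\cos(v\,b^TX)\}\,dv.$$
By (6.1), the expected supremum of this over $b$ is $O(L^{-2})+o(1)$.

The resulting products are linear combinations of functions $\exp(i\tilde q^TX)$. The number of terms, their coefficients and the norms $\|\tilde q\|$ are all bounded independently of $n$, $d$, $q$ and $u$. So (6.1) completes the proof. □

**9. Spurious structure.** We now show that narrow-band filters account for the lower bound. The combination of a second moment with concentration is in the manner of Frieze (1990).

PROOF OF THEOREM 2.1(b). Since $K_{n,d}$ increases with $d$, we may assume $n\ge d\log d$. Otherwise, replace $d$ by $\lfloor n/\log n\rfloor$. Terms $o(1)$ refer to $d\to\infty$, uniformly in $n$.

Let $\Omega\subset[1,2]$ contain at least $\sqrt d$ frequencies spaced $d^{-1/2}$ apart. For $\omega\in\Omega$ put
$$q^\omega_j=(2/d)^{1/2}\cos\omega j,\qquad0\le j<d.$$
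These filters have norm $1+O(1/d)$. Let $\phi(z)=e^{-z^2/2}$.

Take $m=\lfloor n/2d\rfloor$ blocks $I_b=2(b-1)d+\{1,\dots,d\}$. Each segment meets at most one of them, and every segment that meets one is observed. Define
$$\Psi_\omega(x_{I_1})=\frac1{2d}\sum_{t=1}^{2d-1}\Big\{E\big[\phi((q^\omega*x)_t)\mid x_{I_1}\big]-E\phi((q^\omega*x)_t)\Big\}.$$
This has mean 0 and modulus at most 1. Put $S=\max_\omega\sum_b\Psi_\omega(x_{I_b})$. Since $\phi$ has total variation 2, conditioning on the blocks and applying Jensen's inequality gives
$$EK_{n,d}\ge(d/n)\,ES.\tag{9.1}$$

Next we compute covariances. Let $x'$ agree with $x$ on $I_1$ and be an independent copy elsewhere. Then $4d^2E\Psi_\omega\Psi_{\omega'}$ is the sum over $t,t'$ of the covariances of $\phi((q^\omega*x)_t)$ and $\phi((q^{\omega'}*x')_{t'})$. By the Lindeberg theorem, each is uniformly within $o(1)$ of its normal value
$$(4-r^2)^{-1/2}-\tfrac12\ \ge\ r^2/16,\qquad r=\sum_{s\in I_1}q^\omega_{t-s}q^{\omega'}_{t'-s}.$$
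For $\omega\ne\omega'$, summing geometric series gives $r=O(d^{-1/2})$. For $\omega=\omega'$ and $d/2\le t,t'\le d$, it gives
$$r=d^{-1}\min(t,t')\cos\omega(t-t')+O(1/d).$$
Hence, for large $d$ and an absolute $c_0>0$,
$$E\Psi_\omega^2\ge c_0,\qquad\max_{\omega\ne\omega'}|E\Psi_\omega\Psi_{\omega'}|=o(1).$$

Put $\eta^2=(\log d)/3m$, which is at most 1 for large $d$. Consider the probability density
$$L=|\Omega|^{-1}\sum_\omega\prod_b\{1+\eta\Psi_\omega(x_{I_b})\}.$$
Evaluating each component of the mixture at its own frequency gives $E(LS)\ge c_0\eta m$. On the other hand,
$$EL^2\le|\Omega|^{-1}e^{\eta^2m}+e^{o(\eta^2m)},$$
so $E(L\log L)\le\log EL^2=o(\eta^2m)$.

Changing one block changes $S$ by at most 2. Therefore $\log Ee^{\lambda(S-ES)}\le\lambda^2m/2$, and (4.1) gives
$$E(LS)-ES\le\{2mE(L\log L)\}^{1/2}=o(\eta m).$$
Thus $ES\ge c_0\eta m/2$ for $d\ge d_0(\mu)$. Now use (9.1). □

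## IV. Deconvolution.

**10. The least normal filter.** We first need a stable form of the fact that mixing makes a source more normal. Results of this kind go back to Donoho (1981) and, for this index, to Tanaka (1973). We write $Q(Z)$ for the index of the law of $Z$.

**LEMMA 10.1.** *Let $\mu$ be nonnormal and $\|c\|=1$. Then $Q(\sum c_sx_s)\le Q(\mu)$. Along any sequence of such $c$ for which $Q(\sum c_sx_s)\to Q(\mu)$, we have $\max|c_s|\to1$.*

PROOF. Write $x_s=T(g_s)$, with $T$ nondecreasing and the $g_s$ independent standard normal. Let $g$ be one more such variable, and let $\|c\|^2+b^2=1$. Coupling $\sum c_sx_s+bg$ with $\sum c_sg_s+bg$ gives
$$Q\Big(\sum c_sx_s+bg\Big)\le\|c\|^2Q(\mu).\tag{10.1}$$
This proves the first assertion.

For the second, order the coefficients by decreasing modulus and pass to a coordinatewise limit $c$. By the Lindeberg theorem, the sums converge in law to $\sum c_sx_s+bg$. The variances agree, so they converge in $W_2$.

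Since $Q(\mu)>0$, (10.1) forces $\|c\|=1$, and the coupling must be optimal. The optimal coupling is monotone, so
$$\sum c_sT(g_s)=h\Big(\sum c_sg_s\Big)$$
almost surely, for some function $h$.

Suppose $c_1c_2\ne0$, and let $\mathrm{He}_k$ be the Hermite polynomials. Multiply by $\mathrm{He}_{k-1}(g_1)g_2$, with $k\ge2$, and take expectations. The left side gives 0, and the right side gives $c_1^{k-1}c_2E[h(g)\mathrm{He}_k(g)]$. So $h$ is affine. Conditioning on $g_1$ shows that $T$ is affine too, contrary to assumption. Hence $|c_1|=1$. □

PROOF OF THEOREM 2.4. By Wiener's lemma, $f$ has a summable inverse. Thus for every $\eta>0$ there are an integer $L$ and a filter $v$ of length $2L+1$ with
$$v*f=\delta_L+h,\qquad\sum|h_s|\le\eta,\tag{10.2}$$
where $\delta_L$ is the unit impulse at lag $L$.

(a) Normalize $q$ by $\|q*f\|=1$. Then $\|q\|\le1/\min|\hat f|$. By Theorem 2.3, the empirical and the true index differ by $o_P(1)$, uniformly in $q$. By (10.2) and Lemma 10.1, the supremum of the true index tends to $Q(\mu)$. So the true index at $q^\circ$ tends to $Q(\mu)$ in probability, and Lemma 10.1 applies.

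(b) Put $\ell=\lfloor\min(d/2,\ n/\sqrt{\log n})\rfloor$. Then $\ell/n\to0$ and $\ell\log\ell/n\to\infty$. Let $x^I$ be the source restricted to $1,\dots,\ell$. Among unit filters of length $\ell$, let $a$ maximize $\|a*x^I\|$.

Consider the symmetric $\ell\times\ell$ Toeplitz matrix generated by i.i.d. variables of mean 0 and variance 1. Its expected norm is at least $c_\mu(\ell\log\ell)^{1/2}$ (Meckes, 2007), and the ratio of its norm to the expected norm tends to 1 almost surely (Adamczak, 2010). Apart from the diagonal, this matrix is a triangular convolution matrix plus its transpose. Hence, with probability tending to 1,
$$\|a*x^I\|\ge(c_\mu/3)(\ell\log\ell)^{1/2}.$$

For large $d$, the filter $a*v$ is admissible. Its output is
$$\delta_L*a*x^I+\delta_L*a*(x-x^I)+h*a*x.$$
The first term is a burst supported by at most $2\ell=o(n)$ times, all in $1,\dots,n$. On $1,\dots,n$, the second term has expected squared norm at most $n$, since $a$ is independent of $x-x^I$. By (7.2), the third has expected norm $O(\eta(\ell\log\ell)^{1/2})$.

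A vector supported by $o(n)$ times has vanishing correlation with the normal quantiles in any arrangement, and its mean is negligible compared with its root mean square. The quantile correlation $\varrho$ of the whole output is therefore $O_P(\eta)+o_P(1)$. Since $\eta$ is arbitrary, the attained index tends to 2.

Finally, let $z(u)$ be the standardized quantile function of the selected output, and let $z_0(u)$ be the normal one. We have shown that
$$\varrho=\int_0^1\{z(u)-z(1/2)\}\,z_0(u)\,du\to0.$$
The integrand is nonnegative, so $z-z(1/2)\to0$ in measure. Since $z$ has mean 0 and variance 1, also $z(1/2)\to0$. □

**11. What next?** Three questions remain open.

The proof of Theorem 2.1(a) identifies the threshold but gives no useful rate. I conjecture that the order $(d\log d/n)^{1/2}$ in part (b) is also an upper bound for a normal source.

Finite variance is used in an essential way, since it makes the output of a spectral peak nearly normal. With heavier tails a few source values dominate each segment, and I do not know the threshold.

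Finally, Theorem 2.4 says what a complete search would find. It does not say how to carry out that search quickly.
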